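\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\surp}{\mathrm{Surp}}
\newcommand{\avg}{\overline{\mathrm{Surp}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{No Free Gold: Conservation of Surprise and the Optimal ``Game Changer'' in Games of Skill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ``Game Changer'' such as the Golden Snitch is meant to make lopsided matches surprising. Its best reward depends on the skill gap between the teams, yet the rules must be written before that gap is known. We study this problem over all finite two-team games with public play and Bradley--Terry (logistic) fights, with arbitrary scoring, dynamic rewards, comeback items and strategic moves. The teams and the audience know the gap, a team may lose a fight on purpose, and we count the surprise produced by fights.

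We prove a conservation law. In equilibrium, the expected surprise integrated over all gaps is at most $2$ in every game, and exactly $2$ in every fair game of skill (one without dice or simultaneous moves). We determine how fair games of skill can divide this budget. For every bounded continuous density of gaps, a long match with one fixed Snitch is asymptotically optimal among them. If the teams are drawn independently from one pool, the best reward is zero. We then find the sharp asymptotics of two ways around the law: relying on teams to pass up profitable sandbagging, and paying them a vanishing bonus to agree on a handicap.
\end{abstract}

\section{Introduction}

One rule book has to serve many matches. A popular esport is played by rivals of nearly equal strength, and also by champions against newcomers. The second kind of match tends to be dull, so designers add devices that can overturn a lead: the Golden Snitch in Quidditch, Roshan in DOTA 2, or the powerful items that Mario Kart hands to whoever is behind.

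Huang, Lu, Guo and Kong~\cite{snitch} call such a device a ``Game Changer''. They choose its reward to maximize the audience's surprise~\cite{ely}, which is the total movement of the belief about who will win. Their recommended reward is a function of the match-up, and grows as the teams become less equal. They close with four directions: a fixed reward for a diverse population in a general game, rewards that change during play, items that favor the weaker side, and strategic players. One question lies behind all four. \emph{Can a single set of rules make every match-up surprising, and if not, what are the best rules?}

\paragraph{This paper} We answer this question by optimizing over whole games. Section~\ref{sec:prob} describes the model: any finite public game tree whose fights follow the Bradley--Terry law, with handicaps chosen by the designer. The skill gap $\theta$, measured in log-odds, is known to the teams and the audience but not to the designer. We count the surprise $\surp(\theta)$ produced by fights. In a game of skill, meaning one without dice or simultaneous moves, this is all of the equilibrium surprise. Section~\ref{sec:main} treats strategic teams, Section~\ref{sec:honest} treats teams that always try to win the current fight, and Section~\ref{sec:offer} lets the teams negotiate.

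\paragraph{Results overview} Let $f$ be the density of gaps in the population, assumed bounded.
\begin{itemize}
\item \textbf{Conservation}: When teams maximize their winning probability, $\int\surp(\theta)\dd\theta\le2$, however long or elaborate the game is. Every fair game of skill has equality, including the game with a single fight. A ``Game Changer'' in such a game can only move surprise from some match-ups to others.
\item \textbf{Optimal design}: For continuous $f$, we give a formula for the best average surprise over all fair games of skill. It is approached by long matches with one Snitch of fixed value, so dynamic rewards, comeback items and strategic options add nothing. If both teams are independent draws from one pool, the best value of the Snitch is zero, however diverse the pool is.
\item \textbf{Honest teams}: Consider games with at most $n$ fights and no other decisions. Suppose teams never lose on purpose, although their gains in winning probability from doing so sum to as much as $\varepsilon$ on average. For fixed $\varepsilon\in(0,1]$, the best average surprise is $(\varepsilon+o(1))\sqrt{n/2\pi}$. The upper bound is one inequality, which returns the conservation bound at $\varepsilon=0$.
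\item \textbf{Negotiation}: Let one team offer a handicap, and pay both a vanishing bonus if it is accepted. With $n$ fights, every pure subgame-perfect equilibrium has surprise $\sqrt n\,\varphi(\Phi^{-1}(p))+o(\sqrt n)$, for all match-ups at once. Here $p$ is the underdog's chance in a plain fight, and $\varphi,\Phi$ are the standard normal density and distribution function. No fair game of skill with vanishing bonuses does better, even one tailored to the match-up. The gain disappears if the teams negotiate while their skills are still private independent draws from a smooth log-concave pool.
\end{itemize}

\subsection{Related Work}

The surprise objective is that of Ely, Frankel and Kamenica~\cite{ely}; Vecer et al.~\cite{vecer} used a similar measure for soccer. The closest works are~\cite{snitch} and Huang et al.~\cite{bonus}. Both tune one reward inside a given format, for teams that make no choices. In~\cite{bonus} the audience is unsure of the gap and learns it during the match. Here the uncertainty is the designer's, and the whole game is a design variable.

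For a monotone scoring rule with identical rounds, the total importance of the rounds is the derivative of the winning probability. This is the Margulis--Russo formula~\cite{russo}, and in sports it goes back to Morris~\cite{morris}. Pollard~\cite{pollard} relates importance to excitement. In that special case our identity $\surp=2V'$, where $V$ is the winning probability, should be regarded as known. The same holds for $V'\ge V(1-V)$, which is the inequality of Moore and Shannon~\cite{ms}. We establish both for equilibrium play, with history-dependent odds and rules that need not be monotone, and use them to solve the design problem. The extreme-point step is in the spirit of the profile polytopes of Erd\H{o}s, Frankl and Katona~\cite{efk}.

Our fights work like the turns of the random-turn games of Peres et al.~\cite{hex}. Mertens and Zamir~\cite{mz} found the asymptotic maximum of the variation of a bounded martingale, with no requirement that it come from a game between given teams. We use their bound and prove the version we need by the method of De Meyer~\cite{dm}. The offer game of Section~\ref{sec:offer} is inspired by the pie rule of board games, and the argument for private skills follows Myerson~\cite{myerson}.

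\section{Problem Statement: General Games}\label{sec:prob}

Teams A and B have a skill gap $\theta\in\R$, which is positive when A is stronger. Let $\sigma(z)=1/(1+e^{-z})$.

\begin{definition}[Game]
A \emph{game} is a finite rooted tree that does not depend on $\theta$. The current node is public and each leaf names a winner. Every other node $v$ has one of three types.
\begin{itemize}
\item A \emph{fight} has a handicap $h_v\in\R$ and two children $v{+}$ and $v{-}$, recording a win for A and for B. Team A prevails with probability $p_v=\sigma(\theta+h_v)$, and otherwise B prevails. The prevailing team may take the win or throw it away, that is, it picks the child. The fight is \emph{plain} if $h_v=0$.
\item At a \emph{decision}, the teams simultaneously pick actions from finite sets, and the pair determines the child. The decision is \emph{sequential} if only one team has a choice.
\item At a \emph{chance node}, the child is drawn from a fixed distribution.
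\end{itemize}
A \emph{game of skill} has no chance nodes and only sequential decisions.
\end{definition}

A node records everything that has happened in the game, so scores and handicaps may depend on the past in any way. A wealth lead is a handicap in favor of the leader. A comeback item is a handicap in favor of the trailing team.

The \emph{Snitch game} $\mathcal Q(n,x)$ consists of $n$ plain fights worth one point each, followed by a plain fight for a Snitch worth $x$ points. The higher total wins, and the Snitch breaks ties. This is the Quidditch of~\cite{snitch} with the Snitch released at a fixed time, as in~\cite{bonus}. For even $n$, the game $\mathcal Q(n,0)$ is an ordinary best-of-$(n+1)$ match.

\subsection{Optimization Goal}

A strategy assigns a possibly random choice to each node where the team moves. Strategies may depend on $\theta$. Given $\theta$ and the strategies, let $P(v)$ be the probability of reaching $v$. The audience's belief $b_v$ is the probability that A wins from $v$. We write $\E_v$ for the expectation over the child $c$ that follows $v$.

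\begin{definition}[Surprise]
The expected surprise produced by the fights, and its average over a population with bounded density $f$, are
\[
\surp(\theta)=\sum_{\text{fights }v}P(v)\,\E_v|b_c-b_v|,\qquad
\avg=\int_\R f(\theta)\,\surp(\theta)\dd\theta .
\]
\end{definition}

The designer maximizes $\avg$. We leave out the surprise of dice and of simultaneous guessing because it is unlimited and need not involve skill: the match could be replaced by a long series of coin tosses.

\subsection{Equilibrium Play}

Each team maximizes its probability of winning, so the game is zero-sum. Let $V_v(\theta)$ be the value of the subgame at $v$, and $V(\theta)$ the value at the root. By backward induction, equilibria exist and the values are continuous in $\theta$. A game is \emph{fair} if $V(-\theta)=1-V(\theta)$. This holds whenever the rules ignore the names of the teams.

\begin{observation}\label{obs:path}
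In a Nash equilibrium, let $P(v)>0$. Then $b_v=V_v$. If $v$ is a fight, A picks a child of largest value and B picks a child of smallest value, so
\[
\E_v|b_c-b_v|=2p_v(1-p_v)\,|V_{v+}-V_{v-}|.
\]
If $v$ is a sequential decision, the belief does not move there.
\end{observation}

Indeed, if $b_v\ne V_v$, or if a team picks a child that is not best for it, then a team gains by playing optimally from $v$ on. Hence, in a game of skill, the equilibrium value of $\surp(\theta)$ is exactly the expected overall surprise used in~\cite{snitch}.

In a game without decisions, play is \emph{honest} if A always picks $v{+}$ and B always picks $v{-}$. Such a game is \emph{monotone} if the honest beliefs satisfy $b_{v+}\ge b_{v-}$ at every fight and for every $\theta$. In that case honest play is an equilibrium, by backward induction. Snitch games are monotone.

\subsection{Method Overview}

\paragraph{Step 1 (Surprise $\rightarrow$ Slope)} A fight contributes to the surprise twice what it contributes to $V'$. The strategies also change with $\theta$, and we show that this has no first-order effect outside a finite set of gaps.

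\paragraph{Step 2 (Slope $\rightarrow$ Snitch)} We identify the possible curves $V$ of fair games of skill. Each is a mixture of the limiting curves of Snitch games. The objective is linear in $V$, so one Snitch is optimal.

\paragraph{Step 3 (Leaving equilibrium)} Under honest play, the belief lies between the values that the two teams could get by sandbagging. After a small shift of $\theta$, these two barriers move very little. The surprise is then controlled by the distance between them.

\section{Results for Strategic Teams}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose the teams play a Nash equilibrium at every gap $\theta$.
\begin{itemize}
\item[(a)] \textbf{Conservation:} For every game there is a finite set of gaps outside which every equilibrium has $\surp(\theta)=2V'(\theta)$. Consequently
\[
\int_\R\surp(\theta)\dd\theta\le2\qquad\text{and}\qquad\avg\le2\|f\|_\infty .
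\]
The integral equals $2$ for every fair game of skill.
\item[(b)] \textbf{Attainable curves:} Every fair game of skill has $V(\theta)=\sigma(\theta+g(\theta))$ for some odd, continuous, nondecreasing $g$. Conversely, for every odd nondecreasing $g\in C^1(\R)$, there are fair monotone games of skill whose surprise under honest play converges to $2\frac{\mathrm d}{\mathrm d\theta}\sigma(\theta+g(\theta))$, uniformly on compact sets.
\item[(c)] \textbf{Optimal design:} Let $f$ be bounded, continuous and even.\footnote{Evenness costs nothing. A fair game has even $V'$, so $f$ can be replaced by its even part.} The supremum of $\avg$ over all fair games of skill is
\[
\max_{a\in[0,\infty]}J(a),\qquad J(a)=4\int_0^af(\theta)\sigma'(\theta)\dd\theta+4f(a)\sigma(-a),
\]
where the last term is $0$ at $a=\infty$. If $a^*$ is a maximizer, the Snitch games $\mathcal Q(n,\lfloor n\tanh(a^*/2)\rfloor)$ approach this value as $n\to\infty$.
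\item[(d)] \textbf{One pool:} Let $\theta=s_A-s_B$, where the skills $s_A,s_B$ are independent with a common bounded density $\rho$. The supremum of $\avg$ over all games is $2\int\rho^2$, and $\mathcal Q(n,0)$ approaches it.
\end{itemize}
\end{theorem}

We prove the four parts in order. The equality in (a) is obtained together with (b).

\subsection{Conservation}

Let $W(\theta;\tau_A,\tau_B)$ be the probability that A wins under strategies $\tau_A,\tau_B$. It is a polynomial in the probabilities that make up the strategies, and a rational function of $e^\theta$ with no pole on $(0,\infty)$.

We use four standard facts about semialgebraic sets~\cite{vdd}. They are closed under first-order definitions. An infinite semialgebraic subset of $\R$ contains an interval. A semialgebraic function of one variable is $C^1$ outside a finite set. A semialgebraic family of nonempty sets has a semialgebraic selection. We apply these facts in the variable $e^\theta$. In particular, $V=\max_{\tau_A}\min_{\tau_B}W$ is $C^1$ outside a finite set.

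\begin{claim}\label{cl:env}
For all but finitely many $\theta$, every equilibrium $(\tau_A,\tau_B)$ at $\theta$ satisfies $V'(\theta)=\partial_\theta W(\theta;\tau_A,\tau_B)$.
\end{claim}

\begin{proof}
Consider the gaps at which $V$ is differentiable and some equilibrium violates the identity. This set is semialgebraic in $e^\theta$. If it is infinite, then on some open interval we can select violating equilibria $(\tau_A(\theta),\tau_B(\theta))$ that are $C^1$ in $\theta$. The function $t\mapsto W(\theta;\tau_A(t),\tau_B(\theta))$ has a maximum at $t=\theta$, and $t\mapsto W(\theta;\tau_A(\theta),\tau_B(t))$ has a minimum there. Both derivatives vanish. The chain rule applied to $V(\theta)=W(\theta;\tau_A(\theta),\tau_B(\theta))$ now gives the identity on this interval, a contradiction.
\end{proof}

Hold the strategies fixed. At a fight, let $b_v^A$ and $b_v^B$ be the expected beliefs after A's pick and after B's pick, so that $b_v=p_vb_v^A+(1-p_v)b_v^B$. Since $\sigma'=\sigma(1-\sigma)$,
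\[
\partial_\theta b_v=p_v(1-p_v)(b_v^A-b_v^B)+\E_v[\partial_\theta b_c].
\]
At decisions and chance nodes only the last term is present, and at leaves the derivative is zero. Summing down the tree gives
\begin{equation}\label{eq:russo}
\partial_\theta W=\sum_{\text{fights }v}P(v)\,p_v(1-p_v)(b_v^A-b_v^B).
\end{equation}
In equilibrium, Observation~\ref{obs:path} gives $b_v^A-b_v^B=|V_{v+}-V_{v-}|$ whenever $P(v)>0$. So the right side of \eqref{eq:russo} is $\surp(\theta)/2$, and Claim~\ref{cl:env} gives $\surp=2V'$ outside a finite set. The function $V$ is continuous, and is $C^1$ with $V'\ge0$ outside a finite set. It is therefore nondecreasing and absolutely continuous, and
\[
\int_\R\surp(\theta)\dd\theta=2\big(V(+\infty)-V(-\infty)\big)\le2 .
\]
For honest play in a monotone game, \eqref{eq:russo} gives $\surp=2V'$ at every $\theta$.

\paragraph{Other winning probability functions} Replace $\sigma$ by a $C^1$ function $F$ with $F'\ge\kappa F(1-F)$ for some $\kappa>0$. For honest play in a monotone game, the computation leading to \eqref{eq:russo} gives $\surp\le2V'/\kappa$, so the integral is at most $2/\kappa$. The teamfight model of~\cite{snitch} has this form when $\theta$ is the logarithm of the rating ratio. There $F(z)=1-F(-z)=\sigma(\kappa(e^z-1))$ for $z\ge0$, with fitted values $\kappa=9.41$ for League of Legends and $\kappa=5.85$ for DOTA 2.

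\subsection{Attainable Curves}

Consider a fair game of skill. The set of leaves that a given pair of strategies can reach does not depend on $\theta$. So if $V$ were $0$ or $1$ at one gap, it would have that value at every gap. Since $V(0)=\frac12$, we have $0<V<1$.

In equilibrium the belief travels from $V$ to the outcome $O\in\{0,1\}$, and it moves only at fights. By the triangle inequality, outside a finite set,
\[
2V'=\surp\ge\E|O-V|=2V(1-V).
\]
Thus $g(\theta)=\log\frac{V(\theta)}{1-V(\theta)}-\theta$ is continuous and nondecreasing. It is odd by fairness. In particular $V\ge\sigma$ on $[0,\infty)$, so $V(+\infty)=1$ and $V(-\infty)=0$. This proves the equality in (a) and the first half of (b).

For the converse, let $\theta_k=\log\frac{k+1}{n-k+1}$. Play $n$ plain fights. If A wins $k$ of them, decide the match by one more fight with handicap $g(\theta_k)$. This game is fair because $g$ is odd, and monotone because $g$ is nondecreasing. Put $p=\sigma(\theta)$, $k\sim\mathrm{Bin}(n,p)$ and $j\sim\mathrm{Bin}(n-1,p)$. The value is $V_n(\theta)=\E\,\sigma(\theta+g(\theta_k))$, so
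\[
V_n'(\theta)=\E\,\sigma'(\theta+g(\theta_k))+np(1-p)\,\E\big[\sigma(\theta+g(\theta_{j+1}))-\sigma(\theta+g(\theta_j))\big].
\]
By Hoeffding's inequality, $k$ and $j$ are within $n^{2/3}$ of $np$ except with probability $o(1/n)$. In that range $\theta_k,\theta_j\to\theta$ and $np(1-p)(\theta_{j+1}-\theta_j)\to1$, uniformly for $\theta$ in a compact set. The mean value theorem gives $V_n'\to\sigma'(\theta+g(\theta))(1+g'(\theta))$ with the same uniformity. This proves (b).

\subsection{Optimal Reward}

For $a\in[0,\infty]$, take a random variable with distribution function $\sigma$, clip it to $[-a,a]$, and call its law $\mu_a$. Then $J(a)=2\int f\dd\mu_a$. By bounded convergence $J$ is continuous on $[0,\infty]$, so it has a maximizer.

\begin{claim}\label{cl:snitch}
For the games $\mathcal Q(n,\lfloor n\tanh(a/2)\rfloor)$, the measures $V_n'(\theta)\dd\theta$ converge weakly to $\mu_a$. Hence $\avg\to J(a)$.
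\end{claim}

\begin{proof}
Let $x$ be the reward and $\ell$ be A's lead after $n$ fights. Then $V_n(\theta)=\Pr[\ell>x]+\sigma(\theta)\Pr[|\ell|\le x]$. By the law of large numbers, $\ell/n\to2\sigma(\theta)-1=\tanh(\theta/2)$. So $V_n(\theta)$ tends to $0$ for $\theta<-a$, to $\sigma(\theta)$ for $|\theta|<a$, and to $1$ for $\theta>a$. This is the distribution function of $\mu_a$.
\end{proof}

The next claim says that every fair game of skill has the surprise curve of a long Snitch game with a randomly drawn reward.

\begin{claim}\label{cl:mix}
For every fair game of skill there is a random $\mathbf a\in[0,\infty]$ such that $V'(\theta)\dd\theta=\E\,\mu_{\mathbf a}$.
\end{claim}

\begin{proof}
For $t\ge0$, part (b) gives
\[
\frac{V(-t)}{\sigma(-t)}=\frac{1+e^t}{1+e^{t+g(t)}}=\frac1{1+\sigma(t)\,(e^{g(t)}-1)}.
\]
On $[0,\infty)$ the function $g$ is nonnegative and nondecreasing. So this ratio is continuous, nonincreasing and equal to $1$ at $t=0$. It therefore equals $\Pr[\mathbf a>t]$ for some random $\mathbf a$. Since $\mu_a((-\infty,-t))=\sigma(-t)\mathbf 1\{a>t\}$, the measures $V'(\theta)\dd\theta$ and $\E\mu_{\mathbf a}$ agree on $(-\infty,-t)$ for all $t\ge0$. Both are symmetric probability measures, so they are equal.
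\end{proof}

By Claim~\ref{cl:mix}, every fair game of skill has $\avg=\E J(\mathbf a)\le J(a^*)$. Together with Claim~\ref{cl:snitch}, this proves (c).

If $f$ is $C^1$, then $J'(a)=4f'(a)\sigma(-a)$, so a finite positive $a^*$ is a critical point of $f$. The designer selects one match-up and sets the reward to the lead expected in it. For a single known match-up, this ``expected lead'' rule was found within the Snitch family in~\cite{bonus}.

\subsection{Teams from One Pool}

In the setting of (d), $f(\theta)=\int\rho(s)\rho(s-\theta)\dd s$ is even and continuous. By Cauchy--Schwarz, $\|f\|_\infty=f(0)=\int\rho^2$. Part (a) bounds $\avg$ by $2f(0)$ in every game, and Claim~\ref{cl:snitch} shows that $\mathcal Q(n,0)$ approaches $J(0)=2f(0)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
For scoring rules, the conclusion of (d) holds exactly at each odd length.

\begin{proposition}\label{prop:exact}
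Let $n$ be odd and let $s_A,s_B$ be independent with any common distribution. Consider the games of $n$ plain fights in which the outcome is a nondecreasing function of the results, played honestly. Among them, best-of-$n$ maximizes $\E\,\surp(s_A-s_B)$.
\end{proposition}

\begin{proof}
Constant rules have no surprise, so take a nonconstant one. Let $r_k$ be the probability that A wins the match given that it wins exactly $k$ fights. Adding wins in a random order shows that $0=r_0\le r_1\le\dots\le r_n=1$. Hence $V=\sum_{k=1}^n(r_k-r_{k-1})T_k$, where $T_k(\theta)=\Pr[\mathrm{Bin}(n,\sigma(\theta))\ge k]$. This is the signature representation of reliability theory~\cite{sam}. It remains to show that $\E\,T_k'(s_A-s_B)$ is largest at $k=m:=(n+1)/2$.

The function $T_k'$ is the density of the log-odds of a $\mathrm{Beta}(k,n+1-k)$ variable. Its characteristic function is the integrable function
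\[
\chi_k(t)=\frac{\Gamma(k+it)\,\Gamma(n+1-k-it)}{\Gamma(k)\,\Gamma(n+1-k)},\qquad\text{and}\qquad
\left|\frac{\chi_{k+1}(t)}{\chi_k(t)}\right|^2=\frac{1+t^2/k^2}{1+t^2/(n-k)^2}.
\]
The ratio is at least $1$ for $k<m$ and at most $1$ for $k\ge m$. Also $\chi_m$ is real and positive. So $|\chi_k|\le\chi_m$ everywhere. By Fourier inversion,
\[
\E\,T_k'(s_A-s_B)=\frac1{2\pi}\int\chi_k(t)\,\big|\E e^{its_A}\big|^2\dd t\le\frac1{2\pi}\int\chi_m(t)\,\big|\E e^{its_A}\big|^2\dd t=\E\,T_m'(s_A-s_B).\qedhere
\]
\end{proof}

\section{Honest Teams and Comeback Items}\label{sec:honest}

A strong comeback item can make it profitable to fall behind on purpose, which is known as sandbagging. A designer may hope that teams will not do this. We now measure how much surprise that hope can buy.

\subsection{Our Model}

Consider a game without decisions, possibly with chance nodes, and let the teams play honestly. Let $U_v(\theta)$ be the largest winning probability that A can get from $v$ against an honest B. Let $D_v(\theta)$ be the smallest winning probability to which B can hold an honest A. At a chance node these are averages over the children. At a fight,
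\begin{equation}\label{eq:UD}
U_v=p_v\max\{U_{v+},U_{v-}\}+(1-p_v)U_{v-},\qquad
D_v=p_vD_{v+}+(1-p_v)\min\{D_{v+},D_{v-}\}.
\end{equation}
By induction, $U_v$ and $D_v$ are nondecreasing in $\theta$, and $D_v\le b_v\le U_v$. At the root, $U-D$ is the sum of the two teams' gains from their best deviations. The \emph{exploitability} of the game is $\int f\,(U-D)\dd\theta$. Let
\[
K_n=\sqrt{\frac{n+1}{2\pi}}+\log(n+1).
\]

\begin{theorem}\label{thm:honest}
Let $f$ be a bounded density and let play be honest.
\begin{itemize}
\item \textbf{Upper bound:} Every game without decisions that has at most $n$ fights on each path and exploitability at most $\varepsilon$ satisfies
\[
\sqrt{\avg}\le\sqrt{2\|f\|_\infty}+\sqrt{\varepsilon\,(K_n+1)} .
\]
\item \textbf{Sharpness:} For fixed $\varepsilon\in(0,1]$, the supremum of $\avg$ over these games is $(\varepsilon+o(1))\sqrt{n/2\pi}$ as $n\to\infty$. Fair games of skill suffice to reach it.
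\end{itemize}
\end{theorem}

At $\varepsilon=0$ the bound is $2\|f\|_\infty$, which cannot be improved in the setting of Theorem~\ref{thm:main}(d).

We need the following form of the Mertens--Zamir bound, proved in Appendix~\ref{app:mz}. Let $I(z)=\varphi(\Phi^{-1}(z))$, with $I(0)=I(1)=0$. This function is continuous, concave and symmetric about $\frac12$, where it equals $1/\sqrt{2\pi}$.

\begin{lemma}\label{lem:mz}
Let $Z$ be a $[0,1]$-valued martingale on a finite tree, with value $z$ at the root. Mark some nodes, at most $n$ on each path. Then
\[
\sum_{\text{marked }v}P(v)\,\E_v|Z_c-Z_v|\le\sqrt{n+1}\,I(z)+\log(n+1)\le K_n .
\]
\end{lemma}

\subsection{Upper Bound}

\begin{claim}\label{cl:point}
For every $\theta$ and every $\eta>0$,
\[
\surp(\theta)\le\big(U(\theta+\eta)-D(\theta-\eta)\big)\Big(K_n+1+\frac1\eta\Big).
\]
\end{claim}

\begin{proof}
The symbols $P$, $\E_v$ and $b_v$ refer to honest play at the gap $\theta$. Define the barriers $u_v=U_v(\theta+\eta)$ and $d_v=D_v(\theta-\eta)$, and put
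\[
X_v=u_v-b_v\ge0,\qquad Y_v=b_v-d_v\ge0,\qquad G_v=X_v+Y_v,\qquad Z_v=Y_v/G_v,
\]
with $Z_v=0$ if $G_v=0$. Let $o$ be the root and $\gamma=1-e^{-\eta}$.

\emph{The barriers drift inward whenever they move.} Let
\[
\alpha_v=X_v-\E_vX_c=u_v-\E_vu_c,\qquad\beta_v=Y_v-\E_vY_c=\E_vd_c-d_v .
\]
Both vanish at chance nodes. At a fight, write $p=p_v$, $p'=\sigma(\theta+\eta+h_v)$, $\nabla u=u_{v+}-u_{v-}$ and $\nabla d=d_{v+}-d_{v-}$. By \eqref{eq:UD}, $\alpha_v=(p'-p)\nabla u$ if $\nabla u\ge0$, and $\alpha_v=p|\nabla u|$ otherwise. Moreover $p'-p=\gamma p'(1-p)\ge\gamma p(1-p)$. Exchanging the teams gives the same estimate for $\beta_v$. Thus
\begin{equation}\label{eq:drift}
\alpha_v\ge\gamma p(1-p)|\nabla u|,\qquad\beta_v\ge\gamma p(1-p)|\nabla d| .
\end{equation}
In particular $X$ and $Y$ are nonnegative supermartingales. If $G_v=0$, then $G$ vanishes at all nodes reachable from $v$. A fight with $G_v=0$ has $\alpha_v=0$, hence $b_{v+}-b_{v-}=\nabla u=0$, and it produces no surprise. So we only need to consider nodes with $G_v>0$.

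At such a fight, put $R_c=Y_c-Z_vG_c=G_c(Z_c-Z_v)$. Then $b_c=Z_vu_c+(1-Z_v)d_c+R_c$. Subtracting means and using \eqref{eq:drift},
\begin{equation}\label{eq:split}
\E_v|b_c-b_v|\le\frac2\gamma\big(Z_v\alpha_v+(1-Z_v)\beta_v\big)+\big(\E_v|R_c|+|\E_vR_c|\big).
\end{equation}
We sum the two terms separately.

\emph{First term.} Let $\Psi_v=\sqrt{X_vY_v}$. Suppose $X_v,Y_v>0$. Cauchy--Schwarz and the inequality of arithmetic and geometric means give
\[
\E_v\Psi_c\le\sqrt{(X_v-\alpha_v)(Y_v-\beta_v)}\le\Psi_v-\frac{\Psi_v}{2X_v}\alpha_v-\frac{\Psi_v}{2Y_v}\beta_v .
\]
Since $G_v\ge2\Psi_v$, we have $\Psi_v/(2X_v)=Y_v/(2\Psi_v)\ge Z_v$, and likewise $\Psi_v/(2Y_v)\ge1-Z_v$. Hence
\[
Z_v\alpha_v+(1-Z_v)\beta_v\le\Psi_v-\E_v\Psi_c .
\]
If $X_v=0$ or $Y_v=0$, both sides of this inequality vanish. So it holds at all internal nodes, including chance nodes. Multiplying by $P(v)$ and telescoping, the first term of \eqref{eq:split} contributes at most $2\Psi_o/\gamma\le G_o/\gamma$.

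\emph{Second term.} We change the measure so that $Z$ becomes a martingale. Give every node $v$ with $\alpha_v+\beta_v>0$ an extra leaf child $v^\dagger$. For $G_v>0$, set
\[
\tilde P(c\mid v)=P(c\mid v)\frac{G_c}{G_v},\qquad
\tilde P(v^\dagger\mid v)=\frac{\alpha_v+\beta_v}{G_v},\qquad
Z_{v^\dagger}=\frac{\beta_v}{\alpha_v+\beta_v}.
\]
These probabilities sum to one. The expected next value of $Z$ is $(\E_vY_c+\beta_v)/G_v=Z_v$, and $\tilde P(v)=P(v)G_v/G_o$. Also $\E_vR_c=Z_v(\alpha_v+\beta_v)-\beta_v$, so $|\E_vR_c|/G_v$ is the contribution of $v^\dagger$ to $\tilde\E_v|Z_c-Z_v|$. Therefore
\[
P(v)\big(\E_v|R_c|+|\E_vR_c|\big)=G_o\,\tilde P(v)\,\tilde\E_v|Z_c-Z_v| .
\]
By Lemma~\ref{lem:mz}, the sum over all fights is at most $G_oK_n$.

Altogether $\surp(\theta)\le G_o(K_n+1/\gamma)$, and $1/\gamma=1+1/(e^\eta-1)\le1+1/\eta$.
\end{proof}

Since $U$ is nondecreasing with values in $[0,1]$, we have $\int(U(\theta+\eta)-U(\theta))\dd\theta\le\eta$, and the same holds for $D$. Averaging Claim~\ref{cl:point} over the population gives
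\[
\avg\le\big(\varepsilon+2\eta\|f\|_\infty\big)\Big(K_n+1+\frac1\eta\Big).
\]
The infimum of the right side over $\eta>0$ is $\big(\sqrt{2\|f\|_\infty}+\sqrt{\varepsilon(K_n+1)}\big)^2$. This proves the upper bound.

\subsection{A Matching Game}

Fix $0<\varepsilon'<\varepsilon$ and choose $a$ with $\int_{-a}^af=\varepsilon'$. Let $\ell=\lfloor\sqrt n\rfloor$ and $m=\lfloor(n-\ell-1)/2\rfloor$. Start with $\ell$ plain fights. If A wins $k$ of them, estimate the gap by $\hat\theta=\log\frac{k+1}{\ell-k+1}$. If $|\hat\theta|>a$, the leader wins the match. Otherwise play two blocks of $m$ fights with the equalizing handicap $-\hat\theta$, and award the match to the more improved team. That is, if A wins $N_1$ and $N_2$ fights in the two blocks, then A wins when $N_2>N_1$ and loses when $N_2<N_1$. A plain fight breaks a tie. This is a fair game of skill.

Let $\theta>a$. Sandbagging by B can only raise $k$, so $D(\theta)\to1$. In the same way $U(\theta)\to0$ for $\theta<-a$. Thus the exploitability is at most $\varepsilon'+o(1)$, which is below $\varepsilon$ for large $n$.

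Now let $|\theta|<a$. The blocks are played with probability tending to one. Given $\hat\theta$, their fights are independent with success probability $\hat p=\sigma(\theta-\hat\theta)$, and $\hat p\to\frac12$ in probability. The expected surprise of a fight is twice the absolute covariance, given the past, between its result and the outcome $O$. This covariance is nonpositive in the first block and nonnegative in the second. So, given $\hat\theta$, the blocks produce expected surprise
\[
2\,\E[O\,(N_2-N_1)]=2\,\E(N_2-N_1)^+=\E|N_2-N_1| .
\]
As $n\to\infty$ and $\hat p\to\frac12$, the central limit theorem shows that this is $(1+o(1))\sqrt{n/2\pi}$. By Fatou's lemma, $\avg\ge(\varepsilon'-o(1))\sqrt{n/2\pi}$. Letting $\varepsilon'\to\varepsilon$ completes the proof of Theorem~\ref{thm:honest}. \qed

\section{Negotiated ``Game Changers''}\label{sec:offer}

The teams know the gap, so the designer could let them choose the handicap. By Theorem~\ref{thm:main}, this cannot beat the conservation bound while they care only about winning. We show that an arbitrarily small common interest changes the answer.

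\subsection{The Offer Game}

In a game \emph{with bonuses at most $\delta$}, each leaf pays each team an amount in $[0,\delta]$, in addition to the prize $1$ for winning. Fairness and the value $V$ refer to the game with the bonuses removed.

The \emph{offer game} opens with a plain fight. Its winner proposes a handicap $h$ from a finite menu $H=-H$. If the other team accepts, they play best-of-$m$ with handicap $h$ in every fight, and both receive the bonus $\delta$. Here $m$ is the largest odd number below $n$. If the other team refuses, one plain fight decides the match and no bonus is paid. This is a fair game of skill with at most $n$ fights on each path.

\begin{theorem}\label{thm:offer}
Let $\delta_n>0$ tend to zero, arbitrarily fast. The error terms below are uniform in $\theta$, the game and the equilibrium.
\begin{itemize}
\item \textbf{Upper bound:} In every fair game of skill with at most $n$ fights on each path and bonuses at most $\delta_n$, every Nash equilibrium has $\surp(\theta)\le\sqrt n\,I(\sigma(\theta))+o(\sqrt n)$.
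\item \textbf{Attainment:} There are menus $H_n$, independent of $\theta$, such that every pure subgame-perfect equilibrium of the offer game with bonus $\delta_n$ has $\surp(\theta)=\sqrt n\,I(\sigma(\theta))+o(\sqrt n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Each team can play its optimal strategy from the game without bonuses. Hence the equilibrium probability $W$ that A wins satisfies $|W-V(\theta)|\le\delta_n$. By Theorem~\ref{thm:main}(b), $V(\theta)$ is at least as far from $\frac12$ as $\sigma(\theta)$ is. Since $I$ is uniformly continuous, $I(W)\le I(\sigma(\theta))+o(1)$. Lemma~\ref{lem:mz}, applied to the belief, gives the upper bound.

For attainment, let $w(z)=\Pr[\mathrm{Bin}(m,\sigma(z))>m/2]$, a continuous increasing bijection from $\R$ to $(0,1)$. After an accepted offer $h$, the bonus is constant and a team throws a fight only when the match is already decided. So A wins with probability $w(\theta+h)$, and the surprise from then on is $2w'(\theta+h)$. After a refusal, A wins with probability $\sigma(\theta)$.

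The open sets $\{\theta:|w(\theta+h)-\sigma(\theta)|<\delta_n\}$, for $h\in\R$, cover $\R$. The one with $h=0$ contains all $\theta$ of large absolute value. By compactness finitely many of them cover $\R$. Let $H_n$ consist of the corresponding handicaps and their negatives.

At every $\theta$ there is now an offer that both teams strictly prefer to a refusal. Such an offer would be accepted, so whichever team proposes, its equilibrium offer $h$ is accepted too. Neither team does worse than under a refusal, so
\begin{equation}\label{eq:deal}
|w(\theta+h)-\sigma(\theta)|\le\delta_n .
\end{equation}

Finally, $w'(z)$ is proportional to $(\sigma(z)\sigma(-z))^{(m+1)/2}$. Thus $w_m(t)=w(2t/\sqrt m)$ has a density proportional to $\cosh(t/\sqrt m)^{-(m+1)}$. This function tends to $e^{-t^2/2}$ locally uniformly and is at most $1/(1+t^2/2)$. Therefore $w_m'\to\varphi$ and $w_m\to\Phi$ uniformly on $\R$. Since $\varphi=I\circ\Phi$, we get $2w'(z)=\sqrt m\,\big(I(w(z))+o(1)\big)$ uniformly in $z$. With \eqref{eq:deal}, this gives $\surp(\theta)\ge\sqrt n\,I(\sigma(\theta))-o(\sqrt n)$.
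\end{proof}

\subsection{Private Skills}

The offer game relies on both teams knowing the gap when they negotiate. Suppose instead that the skills $s_A,s_B$ are independent with density $\rho$, and that at first each team knows only its own skill. The teams send messages $i$ and $j$ from finite sets. A message may be a complete plan for a finite bargaining protocol. The pair selects an arbitrary game, with value $V_{ij}$, and payments $t_{ij}^A,t_{ij}^B\in[0,\delta]$. Then $\theta=s_A-s_B$ becomes known, and the selected game is played in equilibrium.

\begin{proposition}\label{prop:private}
If $\rho$ is positive, $C^1$ and log-concave on $\R$, then every Bayes--Nash equilibrium of the messages has expected surprise at most $2\int\rho^2+2\delta\|\rho\|_\infty$.
\end{proposition}

By Theorem~\ref{thm:main}(d), long best-of-$n$ matches approach the first term without any messages or payments.

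\begin{proof}
If A has skill $s$ and sends $i$, its expected payoff is $y_i(s)=\E[V_{ij}(s-s_B)+t_{ij}^A]$, where the expectation is over $s_B$ and B's message $j$. By Fubini's theorem $y_i$ is absolutely continuous, with $y_i'(s)=\E V_{ij}'(s-s_B)$ almost everywhere. The equilibrium payoff $y_A=\max_iy_i$ is also absolutely continuous, and almost everywhere its derivative equals that of every maximizing $y_i$. By Theorem~\ref{thm:main}(a), the expected surprise given $s_A=s$ is $2y_A'(s)$. The same holds for B.

Let $\psi=-\rho'/\rho$, which is nondecreasing. We average the two expressions for the surprise and integrate by parts:
\begin{align*}
\E\,\surp&=\int\rho\,(y_A'+y_B')=\E\big[\psi(s_A)(V_{ij}+t_{ij}^A)+\psi(s_B)(1-V_{ij}+t_{ij}^B)\big]\\
&\le\E\,\psi(\max\{s_A,s_B\})+2\delta\,\E\,\psi(s_A)^+ .
\end{align*}
Let $\Lambda$ be the distribution function of $\rho$. The first term is $-2\int\rho'\Lambda=2\int\rho^2$. Since $\rho$ is unimodal, $\E\,\psi(s_A)^+=\|\rho\|_\infty$.
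\end{proof}

\section{Conclusion and Discussion}

For teams that care only about winning, a fair game of skill has a budget of surprise equal to $2$, and its rules only decide which match-ups receive it. A long match with one fixed Snitch spends this budget asymptotically optimally for any bounded continuous density of gaps. A Snitch worth a positive fraction of the points can help only if that density is not highest at zero, as may happen when a cup draw pairs teams from different divisions.

Without dice, we found two ways to exceed the budget. Automatic comeback rules can do so only by being exploitable, at the rate given in Theorem~\ref{thm:honest}. A negotiated handicap can do so at vanishing cost. The second result also marks a limit of the conservation law: it does not extend to approximate equilibria in which the teams' decisions depend on the gap.

Our objective excludes the surprise produced by chance moves. The random ending time in the Quidditch of~\cite{snitch} is such a move, so our results do not say that the best reward is zero when that surprise is counted as well. Other open directions are an audience that learns the gap during the match, information that stays hidden during play, and games with three or more teams, where a fight between two of them can change the chances of a third.

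\begin{thebibliography}{99}
\bibitem{snitch} Z.~Huang, Y.~Lu, Y.~Guo and Y.~Kong. How gold to make the Golden Snitch: Designing the ``Game Changer'' in esports. arXiv:2405.19843, 2024.
\bibitem{ely} J.~Ely, A.~Frankel and E.~Kamenica. Suspense and surprise. \emph{Journal of Political Economy} 123, 2015.
\bibitem{vecer} J.~Vecer, T.~Ichiba and M.~Laudanovic. On probabilistic excitement of sports games. \emph{Journal of Quantitative Analysis in Sports} 3(3), 2007.
\bibitem{bonus} Z.~Huang, Y.~Kong, T.~X.~Liu, G.~Schoenebeck and S.~Xu. BONUS! Maximizing surprise. arXiv:2107.08207, 2021.
\bibitem{russo} L.~Russo. On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 56, 1981.
\bibitem{morris} C.~Morris. The most important points in tennis. In \emph{Optimal Strategies in Sports}, North-Holland, 1977.
\bibitem{pollard} G.~Pollard. The relationship of excitement, importance and entropy to the efficiency of statistical hypothesis tests. \emph{Journal of Sports Analytics}, 2017.
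\bibitem{ms} E.~F.~Moore and C.~E.~Shannon. Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute} 262, 1956.
\bibitem{efk} P.~L.~Erd\H{o}s, P.~Frankl and G.~O.~H.~Katona. Extremal hypergraph problems and convex hulls. \emph{Combinatorica} 5, 1985.
\bibitem{hex} Y.~Peres, O.~Schramm, S.~Sheffield and D.~B.~Wilson. Random-turn Hex and other selection games. \emph{American Mathematical Monthly} 114, 2007.
\bibitem{mz} J.-F.~Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics} 27, 1977.
\bibitem{dm} B.~De Meyer. The maximal variation of a bounded martingale and the central limit theorem. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 34, 1998.
\bibitem{myerson} R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
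\bibitem{sam} F.~J.~Samaniego. On closure of the IFR class under formation of coherent systems. \emph{IEEE Transactions on Reliability} R-34, 1985.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:mz}}\label{app:mz}

If $z\in\{0,1\}$, the martingale is constant, so let $0<z<1$. At a marked node $v$, put
\[
\xi=\operatorname{sgn}(Z_c-Z_v)-\E_v\operatorname{sgn}(Z_c-Z_v).
\]
List these variables along the random path as $\xi_1,\dots,\xi_n$, padding with zeros, and let $M$ be their sum. They are martingale differences, bounded by $2$, with conditional variance at most $1$. Let $Z_{\mathrm{end}}$ be the final value of $Z$. Since $\E_v[Z_c\,\xi]=\E_v|Z_c-Z_v|$, the sum in the lemma equals $\E[Z_{\mathrm{end}}M]$. For every real $y$,
\[
\E[Z_{\mathrm{end}}M]\le\E(M-y)^++yz .
\]

Let $\zeta$ be standard normal and $q_s(t)=\E(t-y+\sqrt s\,\zeta)^+$ for $s\ge1$. The function $q_s$ is convex, $|q_s'''|\le1/(4s)$, and $q_{s+1}(t)=\E\,q_s(t+\zeta)$. Both $\zeta$ and each $\xi_k$, given the past, have third absolute moment at most $2$. Taylor's theorem therefore gives, conditionally on the past,
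\[
\E\,q_s(t+\xi_k)\le q_s(t)+\tfrac12q_s''(t)+\frac1{12s}\le q_{s+1}(t)+\frac1{6s}.
\]
Applying this to $\xi_n,\dots,\xi_1$ in turn,
\[
\E(M-y)^+\le\E\,q_1(M)\le q_{n+1}(0)+\sum_{s=1}^n\frac1{6s}\le q_{n+1}(0)+\log(n+1).
\]
Choose $y=-\sqrt{n+1}\,r$ with $r=\Phi^{-1}(z)$. Since $\E(\zeta+r)^+=rz+\varphi(r)$, we get $q_{n+1}(0)+yz=\sqrt{n+1}\,I(z)$. \qed

\end{document}
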